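# Sharper backward error analysis of feed-forward neural networks in floating-point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward error of a neural network measures how much its weights must change for a computed output to become exact. The bounds of Beuzeville, Buttari, Gratton and Mary on this quantity grow with the width and diverge when an activation has a small condition number. In their probabilistic form, they allow a failure probability proportional to the number of weights. We improve on all three points. We first remove the condition numbers of the hidden activations, to all orders in the unit roundoff $u$. We then assume mean independent rounding errors, locally smooth activations and a nondegenerate output layer, and prove a first-order bound whose failure probability involves only the number $m$ of outputs. When the variances of the errors are comparable to their largest possible values, its constant is optimal for each such network and input, up to a factor of order $\sqrt{\log 2m}$. Finally, we consider Gaussian ReLU networks whose width $n$ is large compared with the depth $p\ge3$ and with $m$. For $u$ below polynomial thresholds, their backward error is with high probability $O(\sqrt m\,u)$ under round to nearest and $O(\sqrt{m/(np)}\,u)$ under stochastic rounding.

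*Keywords:* floating-point arithmetic; neural networks; backward error; probabilistic error analysis; stochastic rounding; Lewis weights.

## 1. Introduction

Low-precision arithmetic reduces the cost of evaluating a neural network, but the rounding errors it introduces must be controlled. Since the weights of a network are themselves uncertain, it is natural to ask whether the computed output is the exact output of a network with nearby weights.

Beuzeville, Buttari, Gratton and Mary [2] answered this question for feed-forward networks. Consider a layer with $n$ inputs, whose activation has condition number $\kappa$ and is evaluated with relative error at most $\ell u$. Their Theorems 2 and 4, which rest on a first-order expansion of the activation, bound the relative perturbation of its weights by

$$
\Big(n+\frac{\ell}{\kappa}\Big)u
\qquad\text{and}\qquad
\lambda\sqrt{n+\frac{\ell^2}{\kappa^2}}\;u. \tag{1.1}
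$$

The second bound assumes mean independent errors. It fails with probability at most $2We^{-\lambda^2/2}$, where $W$ is the number of weights.

Later work has mostly concerned forward errors. El Arar et al. [8] use them to guide mixed precision accumulation, and Budzinskiy et al. [4] analyse transformers. Beuzeville, Latz and Higham [3] study the mean and standard deviation of the output under stochastic rounding. Chatelain and de Oliveira Castro [5] point out that (1.1) gives no uniform guarantee for GELU, whose condition number vanishes at its minimum. For inner products with random mean zero data, Higham and Mary [13] obtain a probabilistic backward error of order $u$. We know of no earlier backward error bound that decreases with the size of the network, although [2] reports a slight decrease with depth and suggests that perturbations may be shared between layers.

The bounds (1.1) charge each rounding error to the neuron that commits it. Many other perturbations explain the same output, and our objective is to exploit this freedom. We make three contributions.

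First, Theorem 1 replaces $n+\ell/\kappa$ by $n+\ell$, to all orders and for arbitrary activation functions. The error in the output activation, if there is one, remains as a relative perturbation of the output.

Second, Theorem 2, our main result, replaces the probabilistic bound by $\lambda\sigma u+O(u^2)$ and replaces $W$ by the number $m$ of outputs. It assumes mean independent errors, locally smooth activations and a nondegenerate output layer. The constant $\sigma$ is the value of a convex program and never exceeds the largest of the constants $\sqrt{n+\ell^2/\kappa^2}$. If the error variances are comparable to their largest possible values, then $\sigma u$ is also, up to a constant factor, a first-order lower bound on the root mean square backward error.

Third, Theorem 3 treats Gaussian ReLU networks of depth $p\ge3$ and width $n$ large compared with $p^4(m+\log n)$, for $u$ below polynomial thresholds. It replaces $nu$ by $O(\sqrt m\,u)$ under round to nearest, and $\sqrt n\,u$ by $O(\sqrt{m/(np)}\,u)$ under stochastic rounding. These bounds hold with high probability and neglect no higher-order term.

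Section 2 recalls the models and tools, and section 3 gives an expression for the backward error. Sections 4 and 5 contain the deterministic and probabilistic analyses. Section 6 treats random networks, and section 7 concludes.

## 2. Background on rounding error analysis

Absolute values and inequalities between vectors or matrices are entrywise. The notation $\|\cdot\|$ stands for the Euclidean or spectral norm.

### 2.1. Model of arithmetic

We exclude overflow and underflow, and inner products are accumulated from left to right.

**Model 1 (Standard model).** *An addition or multiplication with exact result $w$ returns $w(1+\delta)$ with $|\delta|\le u$. The activation $\phi_i$ of layer $i$, evaluated at $z$, returns $\phi_i(z)(1+\delta)$ with $|\delta|\le\ell_iu$.*

We set $\ell_0=0$. For the identity and for ReLU one can take $\ell_i=0$. As in [12], we write $\gamma_k=ku/(1-ku)$ when $ku<1$.

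### 2.2. Probabilistic model

List the rounding errors of the whole evaluation in the order in which they occur, omitting activations with $\ell_i=0$. Dividing each by its bound, $u$ or $\ell_iu$, gives a vector $\eta\in[-1,1]^T$.

**Model 2 (Mean independent errors).** *The $\eta_t$ are random variables with $\mathbb E(\eta_t\mid\eta_1,\dots,\eta_{t-1})=0$ for all $t$.*

This is Model 4 of [2], imposed on the whole evaluation. It holds under stochastic rounding when the activations are exact or stochastically rounded [7]. By convexity, $\mathbb E(e^{s\eta_t}\mid\eta_1,\dots,\eta_{t-1})\le\cosh s\le e^{s^2/2}$. Successive conditioning then gives the estimate behind the Azuma–Hoeffding inequality,

$$
\mathbb E\,e^{b^T\eta}\le e^{\|b\|^2/2},\qquad b\in\mathbb R^T. \tag{2.1}
$$

We write $Q(\lambda,k)=1-2ke^{-\lambda^2/2}$.

### 2.3. Lewis weights

Let $V$ be an $m\times N$ matrix of rank $m$ with nonzero columns $v_\nu$. A theorem of Lewis [14] (see also [6, Corollary 3.4]) states that there are unique positive numbers $w_\nu$ such that

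$$
w_\nu^2=v_\nu^TM^{-1}v_\nu,\qquad M=\sum_\nu v_\nu v_\nu^T/w_\nu. \tag{2.2}
$$

Zero columns, if present, are omitted from (2.2) and given weight zero. Taking a trace gives $\sum_\nu w_\nu=m$, and $M\succeq v_\nu v_\nu^T/w_\nu$ gives $w_\nu\le1$. Moreover,

$$
|g^Tv_\nu|\le w_\nu\|V^Tg\|_1,\qquad g\in\mathbb R^m. \tag{2.3}
$$

Indeed, $|g^Tv_\nu|\le w_\nu(g^TMg)^{1/2}$ by the Cauchy–Schwarz inequality. Inserting this into $g^TMg=\sum_\nu(g^Tv_\nu)^2/w_\nu$ yields $(g^TMg)^{1/2}\le\|V^Tg\|_1$.

## 3. Backward error for artificial neural networks

### 3.1. Neural network expression

A network with weights $A_i\in\mathbb R^{n_i\times n_{i-1}}$ and entrywise activations $\phi_i$ computes

$$
y_0=x,\qquad z_i=A_iy_{i-1},\qquad y_i=\phi_i(z_i),\qquad i=1,\dots,p.
$$

Its output is $y=y_p=f(A,x)$, and hats denote computed quantities. It has $m=n_p$ outputs, $N=\sum_{i\ge1}n_i$ neurons and $W=\sum_in_in_{i-1}$ weights.

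A neuron is a pair $\nu=(i,j)$. We write $a_\nu^T$ for row $j$ of $A_i$, and $z_\nu$, $y_\nu$ for entry $j$ of $z_i$, $y_i$. We also set

$$
r_\nu=|a_\nu|^T|y_{i-1}|,\qquad s_{\nu k}=\sum_{l\le k}a_{\nu l}\,y_{i-1,l}.
$$

### 3.2. Backward error expression

We study the backward error of the nonlinear network itself:

$$
\varepsilon_{\rm bwd}(\widehat y)=\inf\{\varepsilon\ge0:\ \widehat y=f(A+\Delta A,x),\ |\Delta A_i|\le\varepsilon|A_i|\text{ for all }i\}.
$$

For $\zeta\in\mathbb R^N$, let $H(\zeta)$ be the output obtained when $\zeta_\nu$ is added to the pre-activation of each neuron $\nu$. Let $r'_\nu$ be the value of $r_\nu$ in this modified evaluation. It depends only on the entries of $\zeta$ in earlier layers. Given $\xi\in\mathbb R^N$, we can therefore define $\zeta_\nu=\xi_\nu r'_\nu$ layer by layer and put $F(\xi)=H(\zeta)$.

As in the theorem of Oettli and Prager [15], the numbers $\Delta a^Th$ with $|\Delta a|\le\varepsilon|a|$ fill the interval $[-\varepsilon|a|^T|h|,\ \varepsilon|a|^T|h|]$. Hence $F(\xi)$ is the output of a network with $|\Delta a_\nu|\le|\xi_\nu||a_\nu|$, and

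$$
\varepsilon_{\rm bwd}(\widehat y)=\inf\{\|\xi\|_\infty:F(\xi)=\widehat y\}. \tag{3.1}
$$

## 4. Deterministic rounding error analysis

The factor $1/\kappa$ arises when the error in an activation is moved back to its argument. For a hidden neuron this can be avoided, because a relative error in its value is also a relative error in its outgoing weights. The forward analysis of [8] similarly passes activation errors to the next layer.

**Theorem 1 (Deterministic bound without condition numbers).** *Under Model 1, for arbitrary functions $\phi_i$,*

$$
\widehat y=(I+E)f(A+\Delta A,x), \tag{4.1}
$$

*where $E$ is diagonal with entries of modulus at most $\ell_pu$, and*

$$
|\Delta A_i|\le\big((1+u)^{n_{i-1}}(1+\ell_{i-1}u)-1\big)|A_i|,\qquad i=1,\dots,p.
$$

*The constant is at most $\gamma_{n_{i-1}+\ell_{i-1}}$ whenever the latter is defined.*

*Proof.* Put $h_0=x$ and $h_i=\phi_i(\widehat z_i)$, with $\phi_i$ evaluated exactly. Each entry of $\widehat y_i$ is the corresponding entry of $h_i$ times a factor $1+\delta$ with $|\delta|\le\ell_iu$. For a neuron $\nu$ of layer $i$, it follows that

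$$
\widehat z_\nu=\sum_ka_{\nu k}h_{i-1,k}(1+\psi_{\nu k}). \tag{4.2}
$$

Here $1+\psi_{\nu k}$ is the product of one activation factor from layer $i-1$ and at most $n_{i-1}$ arithmetic factors. Set $\Delta a_{\nu k}=a_{\nu k}\psi_{\nu k}$. Then $h_i=\phi_i((A_i+\Delta A_i)h_{i-1})$ for every $i$, so $h_p=f(A+\Delta A,x)$. The bounds follow from $|\prod(1+\delta)-1|\le\prod(1+|\delta|)-1$ and $e^{ku}-1\le\gamma_k$. ∎

With a linear or ReLU output layer, $E=0$ and (4.1) is a pure backward error result. This covers hidden GELU neurons at their minimum and saturated hidden tanh neurons. In general $E$ cannot be removed: if a tanh output is rounded to $1$, no choice of weights reproduces it.

## 5. Probabilistic rounding error analysis

### 5.1. A bound to all orders

The same perturbation satisfies a smaller bound under Model 2.

**Proposition 1.** *Assume Models 1 and 2, and suppose that $\alpha_i=u\sqrt{n_{i-1}+\ell_{i-1}^2}\le1/2$ for all $i$. For every $\lambda>0$, with probability at least $Q(\lambda,W)$, identity (4.1) holds with $|\Delta A_i|\le(e^{\lambda\alpha_i+\alpha_i^2}-1)|A_i|$ for all $i$.*

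*Proof.* The squared bounds of the errors that make up $1+\psi_{\nu k}$ sum to at most $\alpha_i^2$. By (2.1), the sum of these errors exceeds $\lambda\alpha_i$ in modulus with probability at most $2e^{-\lambda^2/2}$. Otherwise $|\log(1+\psi_{\nu k})|\le\lambda\alpha_i+\alpha_i^2$, because $|\log(1+\delta)-\delta|\le\delta^2$ for $|\delta|\le1/2$. Take a union bound over the weights. ∎

To improve both the constant and the probability, we now move errors across the whole network.

### 5.2. First-order expression

Call the network *regular at $x$* if each $\phi_i$ is twice continuously differentiable near the entries of $z_i$, and $\phi_p'(z_\nu)r_\nu\ne0$ for each output neuron $\nu$. Derivatives at hidden neurons may vanish. Hidden ReLU neurons qualify when their pre-activations are nonzero. A ReLU output with a negative pre-activation is locally constant and can be deleted.

We assume regularity in the rest of this section. Terms $O(\cdot)$ refer to $u\to0$ for a fixed network, input and constants $\ell_i$. They are uniform in the rounding errors, in their distribution and in $\lambda$.

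Set $\tau_\nu=0$ for hidden neurons, and

$$
\tau_\nu=\frac{\ell_p|y_\nu|}{|\phi_p'(z_\nu)|\,r_\nu}
$$

for output neurons. Since $r_\nu\ge|z_\nu|$, we have $\tau_\nu\le\ell_p/\kappa_\nu$ whenever the condition number $\kappa_\nu=|z_\nu\phi_i'(z_\nu)/y_\nu|$ is defined and positive.

Let $V\in\mathbb R^{m\times N}$ have columns $v_\nu=r_\nu\,\partial H(0)/\partial\zeta_\nu$. Its last $m$ columns form an invertible diagonal matrix. The map $H$ is twice continuously differentiable near $0$, and $r_\nu'=r_\nu+O(\|\xi\|)$, so

$$
F(\xi)=y+V\xi+O(\|\xi\|^2). \tag{5.1}
$$

By (4.2), $h_p=H(\zeta)$ with $\zeta_\nu=\sum_ka_{\nu k}h_{i-1,k}\psi_{\nu k}$. Expanding this identity and including the output activation gives

$$
\widehat y=y+uC\eta+O(u^2),\qquad C=V\Lambda^0. \tag{5.2}
$$

Row $\nu=(i,j)$ of the matrix $\Lambda^0\in\mathbb R^{N\times T}$ is zero if $r_\nu=0$. Otherwise its only nonzero entries are among the following:

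- $a_{\nu k}y_{i-1,k}/r_\nu$, for the $k$th multiplication of neuron $\nu$;
- $s_{\nu k}/r_\nu$, for the addition that forms its $k$th partial sum, $k\ge2$;
- $\ell_{i-1}a_{\nu k}y_{i-1,k}/r_\nu$, for the activation of neuron $(i-1,k)$;
- $\pm\tau_\nu$, for its own activation if $i=p$.

The squares in these four groups sum to at most $1$, $n_{i-1}-1$, $\ell_{i-1}^2$ and $\tau_\nu^2$. Therefore

$$
\|\Lambda^0_\nu\|^2\le n_{i-1}+\ell_{i-1}^2+\tau_\nu^2. \tag{5.3}
$$

Define $R(\eta)=\min\{\|\xi\|_\infty:V\xi=C\eta\}$. It is bounded, since $R(\eta)\le\|\Lambda^0\eta\|_\infty$.

**Lemma 1.** *If $\xi=O(u)$ and $V\xi=uC\eta$, then $F(\xi')=\widehat y$ for some $\xi'=\xi+O(u^2)$. Moreover, $\varepsilon_{\rm bwd}(\widehat y)=uR(\eta)+O(u^2)$.*

*Proof.* By (5.1) and (5.2), $F(\xi)-\widehat y=O(u^2)$. The variable $\xi_{(p,j)}$ affects only output $j$, with a derivative that is bounded away from zero near $\xi=0$. By the intermediate value theorem, changes of size $O(u^2)$ in these $m$ variables remove the residual. This proves the first claim and gives $\varepsilon_{\rm bwd}\le uR+O(u^2)$.

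Conversely, use (3.1) to choose $\xi$ with $F(\xi)=\widehat y$ and $\|\xi\|_\infty\le\varepsilon_{\rm bwd}+u^2=O(u)$. Then $V\xi=uC\eta+O(u^2)$. Since $V$ has rank $m$, we obtain $uR\le\|\xi\|_\infty+O(u^2)$. ∎

### 5.3. Redistribution of the errors

Among $N$ neurons, a few will typically commit unusually large errors. The next lemma shows that the others can compensate for them. For independent signs or Gaussian coefficients, an estimate of order $\sqrt{\log 2m}$ follows from the work of Talagrand [17]; see also [6]. We need explicit constants and arbitrary dependence.

**Lemma 2.** *Let $b_1,\dots,b_N\in\mathbb R^m$. Let $X_1,\dots,X_N$ be random variables with $\mathbb Ee^{sX_\nu}\le e^{s^2/2}$ for all real $s$, and set*

$$
Z=\min\Big\{\|X'\|_\infty:\ \sum_\nu X'_\nu b_\nu=\sum_\nu X_\nu b_\nu\Big\}.
$$

*Then $Z\le\lambda$ with probability at least $Q(\lambda,m)$, for every $\lambda>0$.*

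*Proof.* Discard the zero vectors; if none remain, then $Z=0$. Work in the span of the others, where their Lewis weights $w_\nu$ sum to at most $m$. By linear programming duality, for each outcome there is a vector $g$ with

$$
Z=\sum_\nu X_\nu\,g^Tb_\nu,\qquad\sum_\nu|g^Tb_\nu|=1.
$$

The numbers $\pi_\nu=|g^Tb_\nu|$ form a probability vector, and $\pi_\nu\le w_\nu$ by (2.3). Jensen's inequality gives

$$
e^{\lambda Z}\le\sum_\nu\pi_\nu e^{\lambda|X_\nu|}\le\sum_\nu w_\nu e^{\lambda|X_\nu|}.
$$

The $w_\nu$ are deterministic, so $\mathbb Ee^{\lambda Z}\le2me^{\lambda^2/2}$. Markov's inequality yields $\Pr(Z>\lambda)\le2me^{-\lambda^2/2}$. ∎

### 5.4. Multi-layer neural network

Each solution of $V\Lambda=C$ is a linear rule for charging rounding errors to neurons. The same factorization is used, with row 1-norms, to certify containment of zonotopes [16]. We use the Euclidean norms of the rows $\Lambda_\nu$ and define

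$$
\sigma=\min\Big\{\max_\nu\|\Lambda_\nu\|:\ V\Lambda=C\Big\}. \tag{5.4}
$$

This is a second-order cone program.

**Theorem 2 (Probabilistic bound and its optimality).** *Consider a network that is regular at $x$, evaluated under Models 1 and 2.*

*(a) Fix any $\Lambda$ with $V\Lambda=C$. For every $\lambda>0$, with probability at least $Q(\lambda,m)$,*

$$
\widehat y=f(A+\Delta A,x),\qquad|\Delta a_\nu|\le\big(\lambda\|\Lambda_\nu\|u+O(u^2)\big)|a_\nu|\quad\text{for all }\nu.
$$

*In particular, $\varepsilon_{\rm bwd}(\widehat y)\le\lambda\sigma u+O(u^2)$ with probability at least $Q(\lambda,m)$.*

*(b) We have $(\mathbb E\,\varepsilon_{\rm bwd}^2)^{1/2}\le\sqrt{2+2\log2m}\;\sigma u+O(u^2)$.*

*(c) If $\mathbb E\eta_t^2\ge\vartheta^2$, with $\vartheta>0$, whenever column $t$ of $C$ is nonzero, then $(\mathbb E\,\varepsilon_{\rm bwd}^2)^{1/2}\ge\vartheta\sigma u-O(u^2)$.*

*Proof.* (a) Put $b_\nu=\|\Lambda_\nu\|v_\nu$ and $X_\nu=(\Lambda\eta)_\nu/\|\Lambda_\nu\|$, with $X_\nu=0$ for a zero row. Then $\sum_\nu X_\nu b_\nu=C\eta$, and (2.1) shows that Lemma 2 applies. Let $X'$ attain the minimum in that lemma, and set $\xi_\nu=u\|\Lambda_\nu\|X'_\nu$. We have $V\xi=uC\eta$. We also have $\xi=O(u)$ for every outcome, since $\|X'\|_\infty\le\|X\|_\infty\le\sqrt T$. With probability at least $Q(\lambda,m)$, all $|X'_\nu|$ are at most $\lambda$. Lemma 1 and section 3.2 give the required perturbation.

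(b) With an optimal $\Lambda$, this construction gives $R\le\sigma Z$. Furthermore,

$$
\mathbb EZ^2\le\int_0^\infty\min\{1,2me^{-s/2}\}\,ds=2\log2m+2.
$$

Now apply Lemma 1.

(c) Let $\xi^*(\eta)$ be the minimizer of least Euclidean norm in the definition of $R(\eta)$. It is a bounded measurable function of $\eta$. We extract its linear part, as the Rademacher projection does in Banach space theory. For each nonzero column $t$ of $C$, set

$$
\Lambda_{\nu t}=\mathbb E(\xi_\nu^*\eta_t)/\mathbb E\eta_t^2,
$$

and let the other columns of $\Lambda$ be zero. Under Model 2 the $\eta_t$ are orthogonal. Multiplying $V\xi^*=C\eta$ by $\eta_t$ and taking expectations therefore gives $V\Lambda=C$. By Bessel's inequality, for every $\nu$,

$$
\vartheta^2\|\Lambda_\nu\|^2\le\sum_t\Lambda_{\nu t}^2\,\mathbb E\eta_t^2\le\mathbb E(\xi_\nu^*)^2\le\mathbb ER^2.
$$

Hence $\vartheta^2\sigma^2\le\mathbb ER^2$, and Lemma 1 completes the proof. ∎

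Explicit bounds follow without solving (5.4). Let $n=\max_{0\le i\le p}n_i$, $\ell=\max_{i<p}\ell_i$ and $\tau=\max_\nu\tau_\nu$. Let $\mu\in[m/N,1]$ be the largest Lewis weight of $V$.

**Corollary 1.** *Under the assumptions of Theorem 2, with probability at least $Q(\lambda,m)$, we have $\widehat y=f(A+\Delta A,x)$ with*

$$
|\Delta a_\nu|\le\Big(\lambda\sqrt{n_{i-1}+\ell_{i-1}^2+\tau_\nu^2}\;u+O(u^2)\Big)|a_\nu|
$$

*for every neuron $\nu=(i,j)$. Moreover,*

$$
\sigma^2\le\min\big\{n+\ell^2+\tau^2,\ \ \mu\,(n+n\ell^2+\tau^2)\big\}. \tag{5.5}
$$

*Proof.* The choice $\Lambda=\Lambda^0$ and (5.3) give the first claim and the first bound in (5.5).

For the second bound we use the projection associated with the Lewis weights, as in [6, 17]. Let $\Pi$ have rows $v_\nu^TM^{-1}V/w_\nu$, with a zero row when $v_\nu=0$. By (2.2), $V\Pi=V$. Since $VV^T\preceq\mu M$, every row of $\Pi$ has squared norm at most $\mu$. The choice $\Lambda=\Pi\Lambda^0$ thus gives $\sigma^2\le\mu\|\Lambda^0\|^2$.

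Rows of $\Lambda^0$ from different layers have disjoint supports, so it suffices to consider one layer. The columns for arithmetic operations and output activations each have at most one nonzero entry. They contribute to $\Lambda^0(\Lambda^0)^T$ a diagonal matrix with entries at most $n+\tau^2$. The remaining columns form a block of squared Frobenius norm at most $n\ell^2$. Hence $\|\Lambda^0\|^2\le n+\tau^2+n\ell^2$. ∎

### 5.5. Summary and discussion

**Table 1.** *Dominant terms when the output activation is exact. The first two rows assume Model 1, and the others Models 1 and 2.*

| Result | Bound | Probability | Validity |
|---|---|---|---|
| [2, Theorem 2] | $(n+\ell/\kappa)u$ | $1$ | first order, $\kappa>0$ |
| Theorem 1 | $(n+\ell)u$ | $1$ | all orders |
| [2, Theorem 4] | $\lambda\sqrt{n+\ell^2/\kappa^2}\,u$ | $Q(\lambda,W)$ | first order, $\kappa>0$ |
| Proposition 1 | $\lambda\sqrt{n+\ell^2}\,u$ | $Q(\lambda,W)$ | all orders, $\alpha_i\le1/2$ |
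| Theorem 2 | $\lambda\sigma u$, with $\sigma$ as in (5.4)–(5.5) | $Q(\lambda,m)$ | first order, regular network |

Theorem 2 contains the probabilistic bound of [2]. If all $\kappa_\nu$ are positive, we may charge each activation error to its own neuron, with coefficient $\ell_iy_\nu/(\phi_i'(z_\nu)r_\nu)$. This gives a solution of $V\Lambda=C$ with $\|\Lambda_\nu\|^2\le n_{i-1}+\ell_i^2/\kappa_\nu^2$. To first order, the probabilistic bound in (1.1) therefore holds with probability at least $Q(\lambda,m)$, whatever the depth and width.

For example, the fully connected network in [2, Table 2] has $W=897{,}000$ and $m=10$. The value of $\lambda$ needed for probability $0.99$ falls from about $6.2$ to $3.9$. For $m=10$, the bounds in Theorem 2(b) and (c) differ by a factor of at most $2.83/\vartheta$.

Bound (5.5) also quantifies the sharing of errors. If $\mu$ is of order $m/N$, the number $N$ is of order $np$, and $\ell$ and $\tau$ are bounded, then $\sigma=O(\sqrt{m/p})$. This is independent of the width and decreases with the depth.

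## 6. Backward error of random neural networks

We now prove a decrease with both width and depth, without a first-order approximation. Throughout this section, $p\ge3$, $n_0=\dots=n_{p-1}=n$ and $n_p=m$. The hidden activations are ReLU and the output activation is the identity, all evaluated exactly. The weights are independent $\mathcal N(0,2/n)$ variables [11], regarded as exact data.

**Model 3 (Symmetric rounding).** *Each operation applies to its exact result an independent copy of a possibly random map $\mathrm{fl}$, independent of the weights. This map satisfies $|\mathrm{fl}(w)-w|\le u|w|$, and $\mathrm{fl}(-w)$ has the distribution of $-\mathrm{fl}(w)$. The rounding is called unbiased if $\mathbb E\,\mathrm{fl}(w)=w$ for all $w$.*

Round to nearest with ties to even satisfies this model, and stochastic rounding is an unbiased instance. The input $x\ne0$ is fixed. By homogeneity, after rescaling $\mathrm{fl}$, we may assume $\|x\|=\sqrt n$. The letters $c$ and $K$ denote positive absolute constants that may change from line to line.

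### 6.1. Forward error

The factor $(1+u^2)^n$ in the next proof comes from the variance analysis of stochastic rounding in [9].

**Lemma 3.** *Assume Model 3, and take expectations over both weights and roundings. If $npu\le1$, then $(\mathbb E\|\widehat y-y\|^2)^{1/2}\le27\sqrt m\,npu$. If the rounding is unbiased and $npu^2\le1$, then $(\mathbb E\|\widehat y-y\|^2)^{1/2}\le2\sqrt{mnp}\,u$.*

*Proof.* Write $E_i=\mathbb E\|\widehat y_i-y_i\|^2$ and $Y_i=\mathbb E\|\widehat y_i\|^2$, so that $E_0=0$ and $Y_0=n$. Condition on the layers before $i$, and consider a row $a^T$ of $A_i$. Let $z=a^Ty_{i-1}$, let $\widehat z=a^T\widehat y_{i-1}+\Delta$ be its computed counterpart, and let $\varsigma^2=2\|\widehat y_{i-1}\|^2/n$.

The pairs $(z,\widehat z)$ and $(-z,-\widehat z)$ have the same distribution. Positive and negative parts satisfy $(s_+-t_+)^2+(s_--t_-)^2\le(s-t)^2$. Hence

$$
\mathbb E\,\widehat z_+^{\,2}=\tfrac12\mathbb E\,\widehat z^{\,2},\qquad
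\mathbb E(\widehat z_+-z_+)^2\le\tfrac12\mathbb E(\widehat z-z)^2. \tag{6.1}
$$

Let $s_k$ be the exact partial sums of $a^T\widehat y_{i-1}$. The errors $\Delta_k$ in the computed partial sums satisfy

$$
\Delta_k=(\Delta_{k-1}+\delta_k'a_k\widehat y_{i-1,k})(1+\delta_k)+\delta_ks_k,\qquad|\delta_k|,|\delta'_k|\le u,
$$

with $\Delta_0=\delta_1=0$. Each $s_k$ and each $a_k\widehat y_{i-1,k}$ has $L^2$ norm at most $\varsigma$. When $npu\le1$, it follows that $\|\Delta\|_{L^2}\le2nu(1+u)^n\varsigma\le3nu\varsigma$. By (6.1) and Minkowski's inequality, for $i<p$,

$$
\sqrt{Y_i}\le(1+3nu)\sqrt{Y_{i-1}},\qquad\sqrt{E_i}\le\sqrt{E_{i-1}}+3nu\sqrt{Y_{i-1}}.
$$

The second inequality holds for $i=p$ with its right side multiplied by $\sqrt{2m/n}$. Thus $\sqrt{E_p}\le\sqrt{2m}\,((1+3nu)^p-1)\le27\sqrt m\,npu$.

Suppose now that the rounding is unbiased. Then $\mathbb E(\Delta\mid a)=0$ and $\mathbb E\,\mathrm{fl}(w)^2\le(1+u^2)w^2$. Each rounded product has mean zero and is independent of the preceding computed partial sum. Induction on $k$ gives $\mathbb E\widehat z^{\,2}\le q\varsigma^2$ with $q=(1+u^2)^n$, and hence $\mathbb E\Delta^2\le(q-1)\varsigma^2$. By orthogonality and (6.1), for $i<p$,

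$$
Y_i\le qY_{i-1},\qquad E_i\le E_{i-1}+(q-1)Y_{i-1}.
$$

The second inequality holds for $i=p$ with its right side multiplied by $2m/n$. Therefore $E_p\le2m(q^p-1)\le4mnpu^2$. ∎

### 6.2. Typical weights

Let $D_i$ be the diagonal matrix with ones where $z_i$ is positive and zeros elsewhere. For $1\le i<k\le p$, define

$$
J_{ki}=A_kD_{k-1}A_{k-1}\cdots D_{i+1}A_{i+1},\qquad G_i=J_{pi}D_i.
$$

The next proof uses a sign symmetrization as in Hanin and Nica [10]. The norm estimates for $J_{ki}$, and their use in Lemma 5 to control neurons that change sign, adapt arguments of Allen-Zhu, Li and Song [1].

We use the standard concentration inequalities and net arguments of [18]. In particular, the unit sphere of $\mathbb R^d$ has an $\epsilon$-net with at most $(1+2/\epsilon)^d$ points. The norm of a matrix $P$ is at most twice the maximum of $\|Pb\|$ over a $1/2$-net, and at most twice the maximum of $|a^TPb|$ over a pair of $1/4$-nets.

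**Lemma 4.** *There are absolute constants $c_0\in(0,1]$ and $K_0\ge1$ such that, if $m/n\le\theta\le c_0p^{-4}$, the following hold with probability at least $1-Kn^2e^{-c\theta n}$.*

*(a) Every neuron has $\|a_\nu\|\le2$ and $r_\nu\le4\sqrt n$. Outside the first layer, $r_\nu\ge\sqrt n/5$.*

*(b) For $i<p$, the vector $z_i$ has no zero entry and at most $\theta n/2$ entries of modulus at most $\theta/8$.*

*(c) For $1\le i<p$, we have $\|G_i\|\le4$, and $\|G_i^Tt\|_1\ge\sqrt n/10$ for every unit vector $t\in\mathbb R^m$.*

*(d) Each $J_{ki}$ has norm at most $K_0\sqrt p$. Its submatrices with at most $\theta n$ rows and at most $\theta n$ columns have norm at most $K_0\theta^{3/8}$.*

*Proof.* We first decouple the matrices $D_i$ from the weights. Take independent matrices $B_i$ distributed as the $A_i$, and independent diagonal matrices $D_i$ with fair $0$–$1$ entries. Put $h_0=x$, let $S_0$ and $S_p$ be identity matrices, and set

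$$
h_i=D_iB_ih_{i-1},\qquad S_i=(2D_i-I)\operatorname{diag}(\operatorname{sign}(B_ih_{i-1})),\qquad1\le i<p,
$$

where $\operatorname{sign}0=1$. Given $B_i$ and the earlier layers, $S_i$ is a uniformly random diagonal sign matrix. The matrices $A_i=S_iB_iS_{i-1}$ therefore have the required joint distribution.

By induction, $z_i=(2D_i-I)|B_ih_{i-1}|$ and $y_i=S_ih_i$ for $i<p$. As long as no $h_i$ vanishes, which (6.2) will ensure, these $D_i$ are almost surely the activation patterns and no entry of $z_i$ is zero. The inner signs cancel in $J_{ki}$, and the outer signs affect none of the norms in the statement. We may thus replace $A_i$ by $B_i$ and $y_i$ by $h_i$.

Let $P$ be a product of between $1$ and $p$ independent factors $DB$, where $D$ is as above and $B$ has $n$ rows and independent $\mathcal N(0,2/n)$ entries. For a fixed unit vector $b$, we claim that

$$
\tfrac12\le\|Pb\|\le2,\qquad\|Pb\|_1\ge\sqrt n/5, \tag{6.2}
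$$

except with probability $Kpe^{-cn/p}$.

Indeed, $\|Pb\|^2$ is distributed as a product of independent variables $U_l=\frac2n\sum_j\chi_jg_j^2$, with fair bits $\chi_j$ and standard normal $g_j$. By Bernstein's inequality, except with the stated probability, $|\sum_l(U_l-1)|\le1/2$ and every $|U_l-1|\le1/(2\sqrt p)$. Then $|\log\prod_lU_l|\le1/2+1/4<\log4$, which proves the first part. For a fixed vector $h$, the sum $\|DBh\|_1$ has mean $\sqrt{n/\pi}\,\|h\|$, and it is at least $0.4\sqrt n\,\|h\|$ except with probability $Ke^{-cn}$. Applying this conditionally to the leftmost factor proves the second part.

(a) By (6.2), $\sqrt n/2\le\|h_i\|\le2\sqrt n$, and $\|h_i\|_1\ge n/5$ for $i\ge1$. A row of weights has norm at most $2$ except with probability $Ke^{-cn}$, which gives the upper bounds. For a neuron in layer $i\ge2$, condition on $h_{i-1}$. The mean of $r_\nu$ is $2\|h_{i-1}\|_1/\sqrt{\pi n}\ge0.22\sqrt n$, and $r_\nu$ is a $\sqrt8$-Lipschitz function of a standard Gaussian vector. Hence $r_\nu\ge\sqrt n/5$ except with probability $e^{-cn}$.

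(b) Given $h_{i-1}$, the entries of $B_ih_{i-1}$ are independent normal variables of variance at least $1/2$. Each has modulus at most $\theta/8$ with probability at most $\theta/4$. Chernoff's bound gives the claim except with probability $e^{-\theta n/12}$.

(c) The matrix $G_i^T=(D_iB_{i+1}^T)\cdots(D_{p-1}B_p^T)$ has the form $P$. For small $c_0$, we can apply (6.2) simultaneously to the at most $81^m$ points of a $1/40$-net. This gives $\|G_i\|\le4$. The function $t\mapsto\|G_i^Tt\|_1$ is then $4\sqrt n$-Lipschitz, so it is at least $\sqrt n/5-\sqrt n/10$ on the sphere.

(d) Write $J_{ki}=B_kP$, where $P$ may be the identity. Split the coordinates into at most $Kp$ blocks of size at most $c'n/p$, with $c'$ a small absolute constant. By (6.2) and $1/2$-nets, $P$ has norm at most $4$ on each block. Hence $\|P\|\le K\sqrt p$. Also $\|B_k\|\le5$ except with probability $Ke^{-cn}$, which proves the first bound.

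For fixed unit vectors $a$ and $b$, condition on $P$. When $\|Pb\|\le2$, the variable $a^TB_kPb$ is normal with variance at most $8/n$. Thus

$$
\Pr(|a^TJ_{ki}b|>t)\le2e^{-nt^2/16}+Kpe^{-cn/p}.
$$

Taking $1/4$-nets on all supports of size $\lfloor\theta n\rfloor$, or on all $m$ rows if $k=p$, gives at most $(9e/\theta)^{2\theta n}\le e^{K\theta^{3/4}n}$ pairs $(a,b)$. Choose $t$ to be a large absolute multiple of $\theta^{3/8}$. Since $\theta^{3/4}\le c_0^{3/4}p^{-3}$, the union bound over these pairs is at most $Kpe^{-c\theta n}$ when $c_0$ is small.

All the exceptional probabilities sum to at most $K(np+p^4)e^{-c\theta n}\le Kn^2e^{-c\theta n}$. ∎

### 6.3. From forward error to backward error

Fix an absolute constant $c_1\le c_0$ with $K_0^2c_1^{3/8}\le1/200$, and set

$$
\theta=c_1p^{-4},\qquad\beta_0=\frac{\theta^{3/2}}{24K_0^2p^3}.
$$

Thus $\beta_0$ is a constant multiple of $p^{-9}$. In this subsection we assume $m\le\theta n$ and the conclusions of Lemma 4. We write $\zeta_i$ for the part of $\zeta$ in layer $i$.

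**Lemma 5.** *If $\|\zeta\|_\infty\le\beta\le\beta_0$, then*

$$
\Big\|H(\zeta)-y-\zeta_p-\sum_{i<p}G_i\zeta_i\Big\|\le\frac{p\beta\sqrt n}{100}. \tag{6.3}
$$

*Moreover, $r_\nu'\le5\sqrt n$ for all neurons, and $r_\nu'\ge\sqrt n/10$ outside the first layer.*

*Proof.* Let $d_k$ be the change in the pre-activations of layer $k$. For $k<p$, put

$$
\rho_k=(z_k+d_k)_+-(z_k)_+-D_kd_k.
$$

Then $|\rho_k|\le|d_k|$, and $\rho_k$ vanishes at entries where $|d_k|<|z_k|$. Unrolling $d_1=\zeta_1$ and $d_k=\zeta_k+A_k(D_{k-1}d_{k-1}+\rho_{k-1})$ gives

$$
d_k=L_k+\sum_{1\le i<k}J_{ki}\rho_i,\qquad L_k=\zeta_k+\sum_{1\le i<k}J_{ki}D_i\zeta_i. \tag{6.4}
$$

By Lemma 4(d), $\|L_k\|\le L:=K_0p^{3/2}\beta\sqrt n$. Write $\omega=K_0\theta^{3/8}$, and note that $p\omega\le1/2$.

We show by induction that $\rho_k$ has at most $\theta n$ nonzero entries and that $\|\rho_k\|\le2L$. If this holds for all $i<k$, then (6.4) gives

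$$
\|d_k\|\le2K_0p^{3/2}L\le\theta^{3/2}\sqrt n/12. \tag{6.5}
$$

So at most $\theta n/2$ entries of $d_k$ exceed $\theta/8$ in modulus. Together with Lemma 4(b), this bounds the support of $\rho_k$. Restricting (6.4) to that support and using the submatrix bound, we get $\|\rho_k\|\le L+2p\omega L\le2L$. This completes the induction.

Each $J_{pi}$ has $m\le\theta n$ rows, so the submatrix bound also yields

$$
\|d_p-L_p\|\le2p\omega L=2K_0^2c_1^{3/8}\,p\beta\sqrt n,
$$

which proves (6.3). Finally, (6.5) shows that each hidden activation vector changes by at most $\sqrt n/20$ in norm. Hence $|r'_\nu-r_\nu|\le\sqrt n/10$, and Lemma 4(a) gives the last claims. ∎

**Proposition 2.** *Every $y'\in\mathbb R^m$ with $\|y'-y\|\le p\beta_0\sqrt n/5000$ satisfies*

$$
\frac{\|y'-y\|}{21\,np}\le\varepsilon_{\rm bwd}(y')\le\frac{500\,\|y'-y\|}{np}.
$$

*Proof.* Let $\beta=50\|y'-y\|/(p\sqrt n)\le\beta_0/100$, and let $\operatorname{clip}$ denote entrywise projection onto $[-1,1]$. For $t$ in the unit ball of $\mathbb R^m$, set $\zeta_1(t)=0$, $\zeta_p(t)=0$ and

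$$
\zeta_i(t)=\beta\operatorname{clip}(100\sqrt n\,G_i^Tt),\qquad2\le i<p.
$$

We have $s\operatorname{clip}(s/\alpha)\ge|s|-\alpha$ for $\alpha>0$. For $\|t\|=1$, Lemma 4(c) therefore gives $t^TG_i\zeta_i(t)\ge0.09\,\beta\sqrt n$ when $2\le i<p$. Since $p-2\ge p/3$, inequality (6.3) implies

$$
t^T\big(H(\zeta(t))-y'\big)\ge(0.03-0.01)\,p\beta\sqrt n-\|y'-y\|=0.
$$

By Brouwer's theorem, a continuous map $\Phi$ from the unit ball to $\mathbb R^m$ with $t^T\Phi(t)\ge0$ on the sphere has a zero. Hence $H(\zeta(t))=y'$ for some $t$. Take $\xi_\nu=\zeta_\nu(t)/r'_\nu$ outside the first layer and $\xi_\nu=0$ in it. By (3.1) and Lemma 5, $\varepsilon_{\rm bwd}(y')\le10\beta/\sqrt n$, which is the upper bound.

This bound is at most $\beta_0/(10\sqrt n)$. For the lower bound it therefore suffices to consider $\xi$ with $F(\xi)=y'$ and $\beta':=5\sqrt n\|\xi\|_\infty\le\beta_0$. Apply Lemma 5 layer by layer, with the perturbations of later layers set to zero. It shows that the corresponding $\zeta_\nu=\xi_\nu r'_\nu$ are bounded in modulus by $\beta'$. By (6.3) and $\|G_i\|\le4$,

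$$
\|y'-y\|\le4.01\,p\beta'\sqrt n\le21\,np\,\|\xi\|_\infty.\qquad∎
$$

### 6.4. Backward error bounds

Proposition 2 says that coordinated relative perturbations of size $\varepsilon$ can move the output by order $np\varepsilon$ in any direction. By Lemma 3, unbiased rounding moves it only by order $\sqrt{mnp}\,u$.

**Theorem 3 (Bounds for Gaussian ReLU networks).** *There are absolute constants $c,K>0$ with the following property. Consider the networks of this section with $p\ge3$ and $n\ge Kmp^4$, evaluated under Model 3, and let $\lambda\ge1$. Each of (a) and (b) holds with probability at least $1-\lambda^{-2}-Kn^2e^{-cn/p^4}$ over weights and roundings.*

*(a) If $npu\le1$ and $\lambda\sqrt{mn}\,u\le cp^{-9}$, then*

$$
\varepsilon_{\rm bwd}(\widehat y)\le K\lambda\sqrt m\,u.
$$

*(b) If the rounding is unbiased, $npu^2\le1$ and $\lambda\sqrt m\,u\le cp^{-9}$, then*

$$
\varepsilon_{\rm bwd}(\widehat y)\le K\lambda\sqrt{\frac m{np}}\;u.
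$$

*The order in (b) is attained within Model 3. For $\mathrm{fl}(w)=w(1\pm u)$ with fair signs, with probability at least $c-Kn^2e^{-cn/p^4}$ over the weights,*

$$
\liminf_{u\to0}\ u^{-1}\,\mathbb E(\varepsilon_{\rm bwd}^2\mid A)^{1/2}\ge c\sqrt{\frac m{np}}. \tag{6.6}
$$

*Proof.* By Lemma 3 and Markov's inequality, except with probability $\lambda^{-2}$, the forward error is at most $27\lambda\sqrt m\,npu$ in case (a) and $2\lambda\sqrt{mnp}\,u$ in case (b). The radius in Proposition 2 is a constant multiple of $\sqrt n\,p^{-8}$, so the conditions on $u$ place $\widehat y$ within it. Lemma 4 and Proposition 2 give (a) and (b).

On the event of Lemma 4 the network is regular. For fair signs, (5.2) and Proposition 2 bound the left side of (6.6) from below by $\|C\|_F/(21np)$. Keeping only the columns of $C$ for additions in layers $2,\dots,p-1$ gives

$$
\|C\|_F^2\ge\Sigma:=\sum_{i=2}^{p-1}\sum_{j=1}^n\sum_{k=2}^n\|G_ie_j\|^2\,s_{(i,j)k}^2,
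$$

where $e_j$ is the $j$th coordinate vector.

Define $\Sigma$ on the whole probability space using the independent $B_i$ and $D_i$ from the proof of Lemma 4. The first factor of each term depends only on $D_i$ and later layers. The second depends only on $B_i$ and earlier layers. They are independent, with means $m/n$ and $2k/n$, so $\mathbb E\Sigma\ge(p-2)mn$.

Since $\mathbb EU_l^2=1+5/n$ and $p\le n$, the two factors have $L^2$ norms at most $Km/n$ and $K$. Minkowski's inequality gives $\|\Sigma\|_{L^2}\le Kmnp$. By the Paley–Zygmund inequality, $\Sigma\ge cmnp$ with probability at least $c$, which proves (6.6). ∎

Part (a) makes no probabilistic assumption on the errors of round to nearest, since the weights supply all the randomness. In part (b), the bound falls below the unit roundoff once $np$ is a large enough multiple of $\lambda^2m$. Both parts allow rounding errors to change which neurons are active.

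## 7. Conclusion

Choosing where to charge each rounding error removes the main sources of pessimism in (1.1). The condition numbers of hidden activations disappear to all orders. For regular networks with mean independent errors, the first-order failure probability involves only the number of outputs. When the error variances are comparable to their bounds, the constant $\sigma$ determines the first-order backward error up to a factor of order $\sqrt{\log2m}$. For wide Gaussian ReLU networks under stochastic rounding, in the range of Theorem 3, the bound decreases as the inverse square root of the number of neurons.

The remainder in Theorem 2 depends on the network and is not claimed to be uniform in its size. The constants and powers of $p$ in Theorem 3 have not been optimized, and its lower bound concerns random signs rather than stochastic rounding itself. Extending that theorem to trained weights, or to the tanh networks tested in [2], remains open.
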